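# Sharp error transfer from conditional mean embeddings to American option prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional mean embedding can be learned once and then used at every exercise date of an American option. We ask what an embedding error of size $\delta$ guarantees about the price, and characterize by an integral test all bounds that some output kernel can deliver. With $d\ge3$ state variables, the critical order is $\delta^{2/(d-1)}$ if the learned operator may have negative weights. It is $\delta^{4/(d+1)}$ if the weights are probabilities. The second order is optimal among all pricing rules based on the embedding, and a projection of the weights attains every admissible bound. In both cases the error grows at most linearly in the number of exercise dates, although a signed operator need not be a contraction.

## 1 Introduction

Simulation methods for American options approximate conditional expectations inside a backward recursion. The regression schemes of Longstaff and Schwartz (2001) and Tsitsiklis and Van Roy (2001) fit a new function at each date, and their analysis accumulates the resulting regression errors (Zanger, 2009). Multerer, Schneider and Segala (2026) instead learn the transition operator once, as a low-rank conditional mean embedding (CME) in the sense of Song et al. (2009). The quality of the offline phase is then described by one number, the embedding error $\delta$. Its statistical part is well understood (Li et al., 2024).

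This raises the question of how much pricing accuracy $\delta$ guarantees. Multerer et al. state a bound that is linear in the embedding error and in the number $n_T$ of dates. Two difficulties stand in the way. First, $\delta$ controls the conditional expectation of $f$ only up to the norm of $f$ in the output reproducing kernel Hilbert space (RKHS). This factor is absent from their local estimate, and it can be infinite because value functions have kinks. Second, the learned weights can be negative, so the usual stability argument gives a constant exponential in $n_T$.

The closest result on the recursion is Theorem 3.2 of Grünewälder et al. (2012), which treats value iteration with a CME. It enforces contractivity by normalizing the weights and bounds the error through an RKHS approximation of the value function. Consistency of the normalized weights is proved there for finite state spaces.

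A second line of work concerns a single integration. Vayer and Gribonval (2023) show that a kernel norm controls the Wasserstein distance on a ball with Hölder exponent at most $2/d$. The exponents obtained here are larger and cannot be reached by that route. Pegoraro (2026) characterizes by an integral criterion the inverse bounds attainable by mean embeddings with Lipschitz feature maps, and realizes them with dilations of one profile. Our test and our kernel have the same form. Obstructions to placing nonsmooth functions in an RKHS, or approximating them linearly, are given by Schölpple and Steinwart (2023) and Wu and Long (2022). To our knowledge, sharp bounds for the nonlinear recursion have not been obtained before.

We make four contributions.

1. We prove stability of the recursion with signed, unnormalized weights, with an error linear in $n_T$.
2. We characterize all attainable error bounds, for signed and for Markov operators, including the logarithmic borderline $d=3$.
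3. We show that early exercise alone forces the lower bounds. They hold for a fixed contract with two dates, even if the kernel is tailored to the payoff and the corresponding European prices are exact.
4. We show that projecting the weights onto the simplex is optimal among all pricing rules based on the embedding.

Section 2 states the main result. Section 3 constructs the kernel and bounds the one-step error, which Section 4 propagates through the recursion. Section 5 proves the lower bounds and Section 6 concludes. Technical proofs are collected in the appendices.

## 2 American option pricing with a learned operator

### 2.1 Optimal stopping framework

The state space is $\mathcal X=[0,1]^d$. A *model* is a Markov operator $P$ on $C(\mathcal X)$, that is, a positive linear operator with $P1=1$. Given discounted payoffs $g_0,\dots,g_{n_T}$, the value functions are

$$V_{n_T}=g_{n_T},\qquad V_k=\max\{g_k,PV_{k+1}\},\quad k<n_T. \tag{1}$$

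Let $[f]$ be the least $M\in[0,\infty]$ such that $|f|\le M$, $f$ is $M$-Lipschitz, and $f+\frac M2|x|^2$ is convex. This quantity is positively homogeneous and satisfies

$$[\max\{f,f'\}]\le\max\{[f],[f']\},\qquad [f]\le\|f\|_{C^2}, \tag{2}$$

where $\|f\|_{C^m}=\max_{l\le m}\sup_x\|D^lf(x)\|$. We make two assumptions.

**(H1)** $[g_k]\le1$ for all $k$.

**(H2)** $\|Pf\|_{C^2}\le L\|f\|_{L^1(\mathcal X)}$ for all $f\in C(\mathcal X)$.

After scaling, (H1) covers puts, basket options and max-calls, in prices or log-prices. Assumption (H2) holds if the transition density and its first two derivatives in the initial state are continuous on $\mathcal X^2$, as for reflected Brownian motion. Taking $f=1$ shows that $L\ge1$.

### 2.2 Conditional mean embedding

Let $k_X$ and $k_Y$ be continuous positive semidefinite kernels on $\mathcal X$, with RKHSs $\mathcal H_X$ and $\mathcal H_Y$. The output kernel $k_Y$ is to be chosen. The input kernel $k_X$ is fixed throughout and satisfies the following condition.

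**(H3)** $\mathcal H_X$ contains the affine functions and is contained in $C^{d+1}(\mathcal X)$.

The polynomial kernel of Multerer et al. qualifies, as do Matérn kernels of smoothness $\nu>d+1$.

A *signed operator* is any bounded linear operator $\tilde P$ on $C(\mathcal X)$. Let $\tilde V_k$ be the result of (1) with $\tilde P$ in place of $P$, and put $\Lambda=\max\{1,\|\tilde P\|\}$. Both the full-rank and the low-rank CME estimator have the form

$$\tilde Pf(x)=\sum_{i=1}^nw_i(x)f(y_i),$$

where the $y_i$ are the training outputs. For these estimators, $\|\tilde P\|\le\sup_x\sum_i|w_i(x)|$.

The embeddings $\mu(x),\tilde\mu(x)\in\mathcal H_Y$ represent the functionals $f\mapsto Pf(x)$ and $f\mapsto\tilde Pf(x)$. The *embedding error* is

$$\delta=\|\tilde\mu-\mu\|_{\mathcal H_X\otimes\mathcal H_Y}.$$

Equivalently, $\delta$ is the Hilbert–Schmidt norm of $E=\tilde P-P$ as a map $\mathcal H_Y\to\mathcal H_X$. This is the quantity decomposed in Section 4 of Multerer et al. We assume it is finite. By (H3) and the closed graph theorem,

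$$\|Ef\|_{C^{d+1}}\le C\delta\|f\|_{\mathcal H_Y},\qquad \delta_\infty:=\sup_x\|\tilde\mu(x)-\mu(x)\|_{\mathcal H_Y}\le C\delta. \tag{3}$$

### 2.3 Attainable error bounds

A *modulus* is an increasing concave bijection $\omega$ of $[0,\infty)$ with $\omega(1)=1$. We say that $k_Y$ *certifies $\omega$ for signed operators* if for every $L$ there is a constant $C_L$ such that

$$\|\tilde V_0-V_0\|_\infty\le C_L\,n_T\,\Lambda\,\omega(\delta/\Lambda) \tag{4}$$

holds whenever the right-hand side is at most one. Here $n_T$ and $\tilde P$ are arbitrary, and the payoffs and the model are subject only to (H1) and (H2). We say that $k_Y$ *certifies $\omega$ for Markov operators* if this holds for all Markov $\tilde P$, in which case $\Lambda=1$.

For $d\ge3$, set

$$\theta_1=\frac2{d-1},\qquad\theta_2=\frac4{d+1},\qquad I_p(\omega)=\int_0^1\frac{t\,\ell_d(t)}{\omega(t)^{2/\theta_p}}\,dt,\quad p=1,2,$$

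where $\ell_3(t)=\log(e/t)$ and $\ell_d=1$ for $d\ge4$.

**Theorem 2.1 (Attainable pricing errors).** *Let $d\ge3$ and let $\omega$ be a modulus.*

1. *Some output kernel certifies $\omega$ for signed operators if and only if $I_1(\omega)<\infty$.*
2. *Some output kernel certifies $\omega$ for Markov operators if and only if $I_2(\omega)<\infty$.*

Sufficiency is proved in Theorem 4.1 and necessity in Theorem 5.2. Table 1 evaluates the tests for moduli with the indicated behavior near zero. Its first row comes from Remark 4.2.

| Dimension | Signed operators | Markov operators |
|---|---|---|
| $d\le2$ | $\delta$ | $\delta$ |
| $d=3$ | $\delta\log^q(1/\delta)$ iff $q>1$ | $\delta\log^q(1/\delta)$ iff $q>1$ |
| $d\ge4$ | $\delta^{2/(d-1)}\log^q(1/\delta)$ iff $q>\frac1{d-1}$ | $\delta^{4/(d+1)}\log^q(1/\delta)$ iff $q>\frac2{d+1}$ |

*Table 1: Pricing errors that some output kernel certifies.*

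## 3 Choice of the output kernel and one-step error

Let $d\ge3$ and $p\in\{1,2\}$. In this section and the next, constants $C$ depend only on $d$, $\omega$ and $k_X$.

We group the dyadic scales into blocks $B_m=\{j_m,\dots,j_{m+1}-1\}$, $m\ge0$, where

$$j_m=m,\quad\gamma=2^{(d-3)/2}\quad(d\ge4),\qquad\qquad j_m=2^m-1,\quad\gamma=2\quad(d=3).$$

In both cases $\gamma>1$ and

$$\sum_{j\in B_m}2^{j(d-3)/2}=\gamma^m. \tag{5}$$

The function $u(r)=\omega^{-1}(r)/r$ is positive and nondecreasing, because $\omega^{-1}$ is convex and vanishes at zero.

**Lemma 3.1 (Discrete form of the test).** *We have $I_p(\omega)<\infty$ if and only if*

$$\sum_m\gamma^{2m}u(2^{-pj_m})^2<\infty.$$

*In that case there is a positive summable sequence $(a_j)_{j\ge0}$ such that the numbers $Q_J=\big(\sum_{j\le J}2^{j(d-3)}/a_j\big)^{1/2}$ satisfy*

$$u(2^{-pJ})\,Q_J\le C,\qquad Q_{J+i}\le C\,2^{i(d-2)/2}Q_J,\qquad J,i\ge0. \tag{6}$$

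The proof is in Appendix A. With this sequence we take

$$k_Y(y,y')=\sum_{j\ge0}a_j\exp\big(-4^j|y-y'|^2\big). \tag{7}$$

Value functions need not lie in the associated space, but they can be approximated in it from both sides.

**Lemma 3.2 (Approximation of value functions).** *If $[f]\le1$, there are $f_J\in\mathcal H_Y$, $J\ge0$, such that*

$$\|f_J\|_{\mathcal H_Y}\le CQ_J,\qquad\|f-f_J\|_\infty\le C2^{-J},\qquad\|f-f_J\|_{L^1}\le C4^{-J}, \tag{8}$$

$$2f_{J+1}-f_J-C4^{-J}\le f\le f_J+C4^{-J}. \tag{9}$$

The two rates in (8) explain the two exponents. A signed operator is exposed to the uniform error. A positive operator preserves the inequalities (9), so only the $L^1$ error matters. This use of one-sided approximation is classical for positive quadrature rules (Freud, 1971).

**Proposition 3.3 (One-step error).** *Let $I_p(\omega)<\infty$, let $k_Y$ be given by (7), and assume (H2). For every $f$ with $[f]<\infty$, the following hold.*

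1. *If $p=1$ and $\delta\le\Lambda$, then $\|Ef\|_{C^2}\le C\Lambda\,\omega(\delta/\Lambda)\,[f]$.*
2. *If $p=2$ and $\tilde P$ is Markov, then $\|Ef\|_\infty\le CL\,\omega(\delta_\infty)\,[f]$.*

Lemma 3.2 and Proposition 3.3 are proved in Appendices B and C. The first part of the proposition bounds two derivatives of the error. This keeps the computed value functions semiconvex and takes the place of contractivity.

## 4 Pricing error in the backward recursion

**Theorem 4.1 (Linear error growth).** *Let $I_p(\omega)<\infty$, let $k_Y$ be given by (7), and assume (H1) and (H2).*

1. *If $p=1$, then $\|\tilde V_0-V_0\|_\infty\le CL\,n_T\Lambda\,\omega(\delta/\Lambda)$ whenever the right-hand side is at most one.*
2. *If $p=2$ and $\tilde P$ is Markov, then $\|\tilde V_0-V_0\|_\infty\le CL^2n_T\,\omega(\delta_\infty)$.*

*Proof.* By (H1), (H2) and (2), we have $\|V_k\|_\infty\le1$ and $[V_k]\le L$.

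For the first part, put $M=2L+1$. If the constant in the statement is large enough, the hypothesis implies $\delta\le\Lambda$. Proposition 3.3 then gives $\|Ef\|_{C^2}\le\varepsilon[f]$, where $\varepsilon=C\Lambda\omega(\delta/\Lambda)$ satisfies $n_TM\varepsilon\le1$. We show by backward induction that

$$[\tilde V_k]\le M,\qquad\|\tilde V_k-V_k\|_\infty\le(n_T-k)M\varepsilon .$$

Both claims hold for $k=n_T$. If they hold for $k+1$, then $\|\tilde V_{k+1}\|_\infty\le2$, and hence

$$\|\tilde P\tilde V_{k+1}\|_{C^2}\le\|P\tilde V_{k+1}\|_{C^2}+\|E\tilde V_{k+1}\|_{C^2}\le2L+M\varepsilon\le M.$$

Thus $[\tilde V_k]\le M$ by (2). Moreover,

$$\|\tilde V_k-V_k\|_\infty\le\|P(\tilde V_{k+1}-V_{k+1})\|_\infty+\|E\tilde V_{k+1}\|_\infty\le(n_T-k)M\varepsilon .$$

For the second part, $\tilde P$ is a contraction, so

$$\|\tilde V_k-V_k\|_\infty\le\|\tilde V_{k+1}-V_{k+1}\|_\infty+\|EV_{k+1}\|_\infty .$$

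By Proposition 3.3, the last term is at most $CL^2\omega(\delta_\infty)$. Summing over $k$ completes the proof. ∎

Concavity and (3) give $\omega(\delta_\infty)\le C\omega(\delta)$. This proves sufficiency in Theorem 2.1. The estimates are deterministic, so any statistical or low-rank bound on $\delta$ can be inserted.

**Remark 4.2 (One or two factors).** The proof of Lemma 3.2 works in every dimension and for every positive summable sequence. For $d\le2$ and $a_j=2^{-j/2}$, the $Q_J$ are bounded, so weak compactness gives $\|f\|_{\mathcal H_Y}\le C[f]$. Now (3) and the induction above bound the pricing error by $CLn_T\delta$ whenever this is at most one, regardless of $\Lambda$. This case reflects the classical fact that truncation preserves the Sobolev space $H^s$ for $0\le s<3/2$ (Bourdaud and Meyer, 1991).

**Remark 4.3 (Matérn kernels).** The proofs use only (6) and the spectral lower bound (12) of Appendix B. A Matérn kernel of smoothness $\nu$ satisfies (12) with $a_j=4^{-\nu j}$. For $d\ge3$ and $0<\nu\le\frac12$, it therefore certifies $\delta^{2/(d-1+2\nu)}$ for signed operators and $\delta^{4/(d+1+2\nu)}$ for Markov operators.

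## 5 Lower bounds and optimality

We now construct perturbations that detect a kink but have a small embedding. The kernel is arbitrary and may be adapted to any one kink, so we average over the position of the kink. Fourier averaging over half-spaces is familiar from discrepancy theory (Beck and Chen, 1987), and the Radon transform is used for hinge functions by Ongie et al. (2020). In this section, constants may depend on all the data, but not on $m$ or $N$.

**Proposition 5.1 (Perturbations at a kink).** *Let $d\ge3$ and let $U\subset\mathbb R^d$ be an open ball. Let $(e_i)$ be continuous functions on $U$ with $\sup_U\sum_ie_i^2<\infty$, and let $\mathcal N$ be a finite-dimensional space of bounded continuous functions on $U$.*

*For almost every $(w,b)\in\mathbb S^{d-1}\times\mathbb R$ such that $\{w\cdot z=b\}$ meets $U$, there are functions $\eta_m$ on $U$, defined for all large $m$ and orthogonal to $\mathcal N$ in $L^2(U)$, such that $\int\eta_m(z)(b-w\cdot z)^+dz=1$ and*

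$$\|\eta_m\|_{L^1}\le C2^{j_{m+1}},\qquad\|\eta_m\|_\infty\le C4^{j_{m+1}},\qquad\sum_m\gamma^{2m}\sum_i\Big(\int\eta_me_i\Big)^2<\infty. \tag{10}$$

The proof is in Appendix D. We apply the proposition at an exercise boundary.

Let $n_T=2$ and $g_0=0$. Let $g_1,g_2\ge0$ satisfy (H1), with $g_2$ not affine. Let $P^0$ be any model that satisfies (H2) and has the following two properties.

- There is $c>0$ such that $P^0f\ge2c\int f$ for all $f\ge0$.
- The exercise boundary has a regular point. That is, $h=g_1-P^0g_2$ is $C^1$ near an interior point $x_*$ with $h(x_*)=0$ and, after relabeling the coordinates, $\partial_dh(x_*)\ne0$.

The simplest example is $P^0f=\int f$ with the put $g_1=g_2=(\frac12-x_d)^+$.

Since $g_2$ is not affine, there is a bounded function $\sigma$ orthogonal to the affine functions with $\int\sigma g_2=1$. For $\alpha\in\mathbb R^d$, define

$$P^\alpha f=P^0f+A_\alpha\int\sigma f,\qquad A_\alpha(x)=\alpha_d+\sum_{i<d}\alpha_ix_i .$$

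For small $\alpha$, this is a model that satisfies (H2) and $P^\alpha f\ge c\int f$ for $f\ge0$. It has the same conditional means as $P^0$.

**Theorem 5.2 (Error caused by early exercise).** *Let $d\ge3$ and $I_p(\omega)=\infty$, and let $k_Y$ be any output kernel. For almost every small $\alpha$, the model $P=P^\alpha$ admits operators $\tilde P_N$, $N\in\mathbb N$, with $\Lambda\le2$ and embedding errors $\delta_N$, such that the following hold.*

1. *$\tilde P_N$ agrees with $P$ on the affine functions and on $g_1$, $g_2$ and $Pg_2$. In particular, both European prices are exact.*
2. *$\tilde V_0-V_0$ is a constant $t_N>0$, with $t_N\to0$ and $t_N\ge N\omega(\delta_N)$.*
3. *If $p=2$, the $\tilde P_N$ are Markov and satisfy (H2) with a constant independent of $N$.*

*Proof.* Since $Pg_2=P^0g_2+A_\alpha$, we have

$$V_1=g_1+(A_\alpha-h)^+ .$$

The map $\Psi(x)=(x_1,\dots,x_{d-1},h(x))$ is a $C^1$ diffeomorphism, with bounded Jacobian, from a neighborhood of $x_*$ onto a ball $U$ centered at $\Psi(x_*)$. In the coordinates $z=\Psi(x)$,

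$$A_\alpha-h=\alpha_d+\sum_{i<d}\alpha_iz_i-z_d .$$

This is a positive multiple of $b-w\cdot z$, and $\alpha\mapsto(w,b)$ is a diffeomorphism onto an open subset of $\mathbb S^{d-1}\times\mathbb R$. For small $\alpha$, the hyperplane meets $U$.

Let $(e_i)$ be an orthonormal basis of $\mathcal H_Y$, so that $\sum_ie_i(x)^2=k_Y(x,x)$ is bounded. Let $\mathcal N$ be spanned by the affine functions, $g_1$, $g_2$ and $P^0g_2$. Neither depends on $\alpha$. We transport both to $U$, apply Proposition 5.1, change variables back and rescale. For almost every small $\alpha$, this gives functions $\eta_m$ on $\mathcal X$ that satisfy (10), are orthogonal to $\mathcal N$, and have $\int\eta_mV_1=1$.

Put $r_m=2^{-pj_{m+1}}$ and

$$\tilde Pf=Pf+t\int\eta_mf,\qquad t=c_0r_m .$$

By (10), we can fix $c_0>0$ so that $t\|\eta_m\|_{L^1}\le1$ and, if $p=2$, also $t\|\eta_m\|_\infty\le c$. This gives $\Lambda\le2$ and the first and third claims. Moreover, $\tilde V_1=V_1\ge0$, so $\tilde V_0-V_0=t$.

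The embedding error is $\delta=t\varepsilon_m$, where

$$\varepsilon_m^2=\|1\|_{\mathcal H_X}^2\sum_i\Big(\int\eta_me_i\Big)^2,\qquad\sum_m\gamma^{2m}\varepsilon_m^2<\infty .$$

Given $N$, fix $l\in\mathbb N$ with $c_02^l\ge N$. Lemma 3.1 gives $\sum_m\gamma^{2m}u(r_{m+l})^2=\infty$. Since $r_{m+l}\le2^{-l}r_m$, there are infinitely many $m$ with

$$c_0\varepsilon_m\le2^{-l}u(r_{m+l})\le2^{-l}u(2^{-l}r_m). \tag{11}$$

For these $m$, we have $\delta\le2^{-l}r_m\,u(2^{-l}r_m)=\omega^{-1}(2^{-l}r_m)$, and hence $\omega(\delta)\le t/N$. Choosing such an $m\ge N$ proves the second claim. ∎

Since $\Lambda\omega(\delta/\Lambda)\le2\omega(\delta)$ for $1\le\Lambda\le2$, these operators violate (4). This completes the proof of Theorem 2.1. The difference $\tilde\mu(x)-\mu(x)$ does not depend on $x$ in this construction. The lower bounds therefore also hold when the embedding error is measured in $L^2$ or uniformly in $x$.

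**Remark 5.3 (Accumulation over the dates).** Errors of this size can add up at every date. Take a ball $U\subset\mathcal X\cap\{x_1>\frac34\}$ and, at all dates, the payoff

$$g(x)=\tfrac12\Big(x_1-\tfrac12+\tfrac1{4\sqrt d}(b-w\cdot x)^+\Big)^+ .$$

Let $Pf$ be the mean of $f$ over $\{x_1\le\frac14\}$, where $g$ vanishes. For almost every hyperplane meeting $U$, Proposition 5.1 gives $\eta_m$ orthogonal to the affine functions with $\int\eta_mg=1$. Put $\tilde Pf=Pf+t\int\eta_mf$. As long as $n_Tt\le\frac18$, induction gives $V_k=g$ and $\tilde V_k=\max\{g,(n_T-k)t\}$. If $I_1(\omega)=\infty$, the choice (11) thus produces the pricing error $n_Tt\ge Nn_T\omega(\delta)$.

Finally, we drop the requirement that the price be computed by (1). A *pricing rule* is any map that takes the payoffs, a tolerance $\delta>0$ and an approximate embedding $\tilde\mu$, and returns an approximation of $V_0$.

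**Corollary 5.4 (Optimal use of the embedding).** *Let $d\ge3$. Then $I_2(\omega)<\infty$ if and only if there are an output kernel and a pricing rule whose uniform error is at most $C_Ln_T\omega(\delta)$ whenever (H1) and (H2) hold and $\|\tilde\mu-\mu\|_{\mathcal H_X\otimes\mathcal H_Y}\le\delta$.*

*Proof.* Let $I_2(\omega)<\infty$ and use the kernel (7). Choose distinct nodes $y_i$ such that each $k_Y(y,\cdot)$ lies within distance $\delta$ of some $k_Y(y_i,\cdot)$. Define

$$w(x)=\operatorname*{arg\,min}_{w_i\ge0,\ \sum_iw_i=1}\Big\|\sum_iw_ik_Y(y_i,\cdot)-\tilde\mu(x)\Big\|_{\mathcal H_Y}.$$

The kernel is strictly positive definite, and $\tilde\mu$ is continuous by (H2) and (3). Hence $w$ is unique and continuous, and it defines a Markov operator.

Each $\mu(x)$ lies within distance $\delta$ of the convex hull of the $k_Y(y_i,\cdot)$, and the projection onto this hull is nonexpansive. The new operator therefore has $\delta_\infty\le C\delta$, and Theorem 4.1 applies.

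Conversely, let $I_2(\omega)=\infty$. The models $P$ and $\tilde P_N$ of Theorem 5.2 satisfy (H2) with a common constant. The embedding of $P$ is an admissible input for both at tolerance $\delta=\omega^{-1}(t_N/N)$. On one of the two models, any rule has error at least $t_N/2=N\omega(\delta)/2$. Since $N$ is arbitrary, no constant $C_L$ exists. ∎

## 6 Conclusion

A transition operator that is learned once can be iterated stably without positivity or normalization. What its embedding error guarantees depends on the dimension. The guarantee can be linear for one or two factors, loses slightly more than a logarithm for three, and is of Hölder type beyond that. From four factors on, negative weights lower the critical exponent from $4/(d+1)$ to $2/(d-1)$, and a projection onto the simplex removes this loss.

The results concern a bounded state space and a fixed spacing of the dates, since $L$ grows as the time step shrinks. The lower bounds describe the worst error of a given norm. They do not assert that Monte Carlo errors are typically of this kind, but any better rate must use information beyond that norm. We have not optimized the number of nodes or the cost of the projection.

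## Appendix A. Proof of Lemma 3.1

*The test.* We may replace $\ell_d(t)$ by $\ell_d(\omega(t))$ in $I_p$ without affecting convergence. Only $d=3$ needs an argument. Since $\omega(t)\ge t$ on $[0,1]$, we have $\ell_3(\omega(t))\le\ell_3(t)$. Where $\omega(t)\le\sqrt t$, we have $\ell_3(t)\le2\ell_3(\omega(t))$. Elsewhere, the original integrand is bounded by the integrable function $\ell_3$.

Put $\kappa=(d-3)/p$, so that $2/\theta_p=2+\kappa$. For $0<s\le1$,

$$s^{-2-\kappa}\ell_d(s)\asymp1+\int_s^1r^{-3-\kappa}\ell_d(r)\,dr .$$

We insert $s=\omega(t)$ and apply Tonelli's theorem. It follows that $I_p(\omega)$ is finite exactly when

$$\int_0^1u(r)^2r^{-1-\kappa}\ell_d(r)\,dr<\infty .$$

The integral of $r^{-1-\kappa}\ell_d(r)$ over $[2^{-pj_{m+1}},2^{-pj_m}]$ is comparable to $\gamma^{2m}$. Monotonicity of $u$ now gives the stated equivalence.

*The sequence.* Write $u_m=u(2^{-pj_m})$ and $\beta_m=\sum_{l\ge m}\gamma^{m+l}u_l^2$. Then $\sum_m\beta_m\le C\sum_l\gamma^{2l}u_l^2<\infty$. Define

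$$a_j'=\beta_m\gamma^{-m}2^{j(d-3)/2}\quad(j\in B_m),\qquad a_j=\sum_{i\le j}2^{i-j}a_i' .$$

By (5),

$$\sum_{j\in B_m}a_j'=\beta_m,\qquad\sum_{j\in B_m}\frac{2^{j(d-3)}}{a_j'}=\frac{\gamma^{2m}}{\beta_m}.$$

Hence $(a_j)$ is summable. For $J\in B_m$, we use $a_j\ge a_j'$ and $\beta_l\ge\gamma^{l+m}u_m^2$ for $l\le m$ to obtain

$$Q_J^2\le\sum_{l\le m}\frac{\gamma^{2l}}{\beta_l}\le u_m^{-2}\sum_{l\le m}\gamma^{l-m}\le Cu_m^{-2}\le Cu(2^{-pJ})^{-2}.$$

Finally, $a_{j+1}\ge a_j/2$, so consecutive terms of the sum defining $Q_J^2$ grow by a factor of at most $2^{d-2}$. Therefore

$$Q_{J+i}^2\le Q_J^2\sum_{l=0}^i2^{l(d-2)}\le2\cdot2^{i(d-2)}Q_J^2 .\qquad∎$$

## Appendix B. Proof of Lemma 3.2

*Extension.* The function $v=f+\frac12|x|^2$ is convex and $(1+\sqrt d)$-Lipschitz on $\mathcal X$. It has the convex Lipschitz extension

$$\bar v(x)=\inf_{y\in\mathcal X}\big\{v(y)+(1+\sqrt d)|x-y|\big\}.$$

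Fix $0\le\zeta\in C_c^\infty(\mathbb R^d)$ with $\zeta=1$ on $\mathcal X$, and put $F=\zeta\,(\bar v-\frac12|x|^2)$. Then $F$ extends $f$, is bounded by $C$ and is $C$-Lipschitz. By the product rule, $D^2F\ge-CI$ in the sense of distributions.

The second difference $F(\cdot+y)+F(\cdot-y)-2F$ is therefore at least $-C|y|^2$. It has integral zero, and its support has measure at most $C$. Its $L^1$ norm is thus at most $C|y|^2$.

*Smoothing.* Let $\phi\ge0$ be an even Schwartz function with integral one whose Fourier transform is supported in the unit ball. Put

$$F_r(x)=\int F(x+ry)\phi(y)\,dy,\qquad f_J=F_{2^{-J}}\big|_{\mathcal X}.$$

The Lipschitz bound gives $\|F-F_r\|_\infty\le Cr$. The bound on second differences gives $\|F-F_r\|_{L^1}\le Cr^2$. These are the last two estimates in (8).

For a suitable $C$ and every $x$, the function $G(r)=F_r(x)+Cr^2$ is convex and even. Hence

$$2G(r/2)-G(r)\le G(0)\le G(r),$$

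which is (9).

*The norm.* The two error bounds imply $\|F-F_r\|_{L^2}^2\le Cr^3$. Since $\hat F_r$ vanishes for $|\xi|>1/r$, Plancherel's theorem gives

$$\int_{|\xi|>2^j}|\hat F|^2\,d\xi\le C8^{-j}.$$

The spectral density $S$ of the kernel (7) satisfies

$$S(\xi)\ge C^{-1}a_j2^{-jd}\qquad\text{for }|\xi|\le2^j . \tag{12}$$

On $\mathbb R^d$, the squared RKHS norm of a function $v$ is a constant multiple of $\int|\hat v|^2/S$ (Wendland, 2005, Theorem 10.12). Restriction to $\mathcal X$ does not increase this norm. We use $|\hat F_r|\le|\hat F|$ and split the ball $|\xi|\le2^J$ into the unit ball and dyadic shells. This gives

$$\|f_J\|_{\mathcal H_Y}^2\le C\sum_{j\le J}\frac{2^{jd}\,8^{-j}}{a_j}=CQ_J^2 .\qquad∎$$

## Appendix C. Proof of Proposition 3.3

By homogeneity, assume $[f]\le1$. For $0<t\le1$, choose $J\ge0$ with $2^{-p(J+1)}<\omega(t)\le2^{-pJ}$. Then $t\le2^{-pJ}u(2^{-pJ})$, so (6) yields

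$$tQ_J\le C2^{-pJ}\le C\omega(t). \tag{13}$$

Below, $t$ serves only as an upper bound for the normalized embedding error. The case of zero error follows by letting $t\downarrow0$.

*Signed operators.* Take $t=\delta/\Lambda$. Put $h_i=f_{J+i}-f_{J+i-1}$, so that $f=f_J+\sum_{i\ge1}h_i$ uniformly. By (3), (8) and (13),

$$\|Ef_J\|_{C^2}\le C\Lambda2^{-J}.$$

We estimate $Eh_i$ in two ways. Since $E$ has norm at most $2\Lambda$ on $C(\mathcal X)$,

$$\|Eh_i\|_\infty\le C\Lambda2^{-J}2^{-i}.$$

By (3), (6), (8) and (13),

$$\|Eh_i\|_{C^{d+1}}\le C\Lambda tQ_{J+i}\le C\Lambda2^{-J}2^{i(d-2)/2}.$$

The interpolation inequality on the cube (Nirenberg, 1959),

$$\|v\|_{C^2}\le C\|v\|_\infty^{(d-1)/(d+1)}\|v\|_{C^{d+1}}^{2/(d+1)},$$

now gives $\|Eh_i\|_{C^2}\le C\Lambda2^{-J}2^{-i/(d+1)}$. Thus the series for $Ef$ converges in $C^2$, and

$$\|Ef\|_{C^2}\le C\Lambda2^{-J}\le C\Lambda\omega(t).$$

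*Markov operators.* Since $\|Ef\|_\infty\le2$, we may assume $t=\delta_\infty\le1$. Applying $\tilde P$ to the upper bound in (9) gives

$$Ef\le Ef_J+P(f_J-f)+C4^{-J}.$$

Here $|Ef_J|\le\delta_\infty\|f_J\|_{\mathcal H_Y}\le CtQ_J$, while (H2) and (8) give $|P(f_J-f)|\le CL4^{-J}$. By (13), $Ef\le CL\omega(t)$. The lower bound follows in the same way from the minorant in (9), because $Q_{J+1}\le CQ_J$. ∎

## Appendix D. Proof of Proposition 5.1

Append an $L^2(U)$-orthonormal basis of $\mathcal N$ to the sequence $(e_i)$. Let $\chi(z)=\operatorname{dist}(z,\mathbb R^d\setminus U)$, and let $R(w,s)$ be the integral of $\chi$ over the hyperplane $\{w\cdot z=s\}$. The function $R$ is bounded and continuous. It is positive when the hyperplane meets $U$.

Choose $\psi\in C_c^\infty(\mathbb R)$ with $\psi^{(d-2)}(0)=1$, and put $\vartheta=\psi^{(d)}$. Then

$$\int s^+\vartheta(s)\,ds=1,\qquad|\hat\vartheta(\tau)|\le C\min\{1,|\tau|^d\}.$$

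Define

$$\Theta_m(s)=\sum_{j\in B_m}2^{j(d-3)/2}\,4^j\,\vartheta(2^js),\qquad\nu_m(z)=\chi(z)\,\Theta_m(b-w\cdot z).$$

By (5),

$$\|\nu_m\|_{L^1}\le C\gamma^m2^{j_{m+1}},\qquad\|\nu_m\|_\infty\le C\gamma^m4^{j_{m+1}}. \tag{14}$$

*Response to the kink.* Integrating over parallel hyperplanes gives

$$\gamma^{-m}\int\nu_m(z)(b-w\cdot z)^+dz=\gamma^{-m}\sum_{j\in B_m}2^{j(d-3)/2}\int s^+\vartheta(s)R(w,b-2^{-j}s)\,ds. \tag{15}$$

By (5) and the continuity of $R$, this tends to $R(w,b)>0$.

*Response of the kernel.* Splitting the following sum at $2^j=|\tau|$, we obtain

$$\sum_m|\hat\Theta_m(\tau)|\le\sum_{j\ge0}2^{j(d-1)/2}|\hat\vartheta(2^{-j}\tau)|\le C|\tau|^{(d-1)/2}.$$

The Fourier transform of $b\mapsto\int\nu_me_i$ is $\hat\Theta_m(\tau)\,\widehat{\chi e_i}(\tau w)$. Plancherel's theorem in $b$, polar coordinates, and Plancherel's theorem in $\mathbb R^d$ yield

$$\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}\sum_m\Big(\int\nu_me_i\Big)^2db\,dw\le C\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}|\tau|^{d-1}\big|\widehat{\chi e_i}(\tau w)\big|^2d\tau\,dw\le C\|\chi e_i\|_{L^2}^2,$$

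with $C$ independent of $i$. The right-hand side is summable in $i$. Hence, for almost every $(w,b)$,

$$\sum_m\sum_i\Big(\int\nu_me_i\Big)^2<\infty. \tag{16}$$

*Normalization.* Fix such a pair, and let $\Pi$ be the orthogonal projection of $L^2(U)$ onto $\mathcal N$. Since the sequence $(e_i)$ includes a basis of $\mathcal N$, (16) gives $\sum_m\|\Pi\nu_m\|_\infty^2<\infty$. Minkowski's inequality gives $\sum_i(\int ve_i)^2\le C\|v\|_{L^1}^2$ for every $v\in L^1(U)$.

Therefore (14), (16) and the limit in (15) remain valid with $\nu_m-\Pi\nu_m$ in place of $\nu_m$. For large $m$, set

$$\eta_m=c_m\gamma^{-m}(\nu_m-\Pi\nu_m),$$

where $c_m$ is chosen so that $\int\eta_m(z)(b-w\cdot z)^+dz=1$. Then $c_m\to1/R(w,b)$, and (10) follows. ∎
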